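# Optimal clustering in the weighted stochastic block model without choosing a representation

Claude

*Autonomous unpublished manuscript*

**Abstract**

How well a weighted network can be clustered by spectral methods depends on whether its weights are first logged, thresholded or left alone. We show that this choice can be avoided altogether. For any fixed number of communities, we give a polynomial-time algorithm which sees only the ranks of the weights and attains the optimal error exponent for a procedure that knows every weight distribution. Each pair of communities may have its own distribution, changing with the size of the network. It is enough that the likelihood ratios have a bounded number of monotone pieces: no smoothness, moment, tail or homogeneity condition is needed. The only requirement on signal strength is the one necessary for consistency. For networks of p-values, the algorithm is optimal against every decreasing alternative. These include alternatives for which the Chernoff information of the spectral embedding vanishes under raw p-values, log p-values and every threshold.

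## 1 Introduction

A real-valued data matrix can be represented in many ways, and spectral clustering is sensitive to the choice. Gallagher et al. (2019, 2024) made this precise under the weighted stochastic block model. They showed that the embedding is asymptotically a Gaussian mixture, and compared entrywise transformations through the Chernoff information of its components. Two questions remain. The comparison needs the weight distributions, so what should be done when they are unknown? And how close can any such choice come to the best performance the raw data allow?

The closest answer is due to Xu et al. (2020), who attain the optimal error exponent with unknown densities. Their model is homogeneous, with one distribution within communities and one between them. It therefore excludes the anomaly model of Gallagher et al. They also impose six regularity conditions on the edge probabilities, the densities, their derivatives and their tails.

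Yun and Proutière (2016) and Ariu et al. (2023) treat heterogeneous models, but with finitely many weight values, bounded likelihood ratios and communities separated on a common scale. Avrachenkov et al. (2020) allow general weights in a homogeneous model. Optimal exponents for binary graphs are studied by Zhang and Zhou (2016), Gao et al. (2017), Liu et al. (2026) and Zhou (2026). Cape et al. (2024) prove consistency of spectral clustering on ranks, which is again one particular representation.

This paper gives a single rank-based algorithm that attains the optimal exponent in the general model. Roughly, if some piecewise monotone transformation captures any fixed fraction of the available information, then the algorithm captures all of it. Neither the transformation nor the fraction needs to be known.

There are two main obstacles. First, the information may be spread over about $\log n$ ranges of quantiles, so that no unweighted graph extracted from the data gives a useful initial clustering. We show that a dictionary of polynomial size nevertheless suffices to search all monotone transformations. Second, different pairs of communities may be separated on unrelated scales. A vanishing fraction of mistakes on an easy pair can then drown the signal for a hard one. We resolve the scales in turn and measure every mistake in Hellinger distance.

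## 2 Optimal clustering in the weighted stochastic block model

### 2.1 The model and its error exponent

**Definition 1** (Weighted stochastic block model). Fix $K\ge2$ and a probability vector $\pi$ with positive entries. The labels $z_1,\dots,z_n$ are drawn independently from $\pi$. Given the labels, the weights $W_{ij}=W_{ji}$, $i<j$, are independent with distributions $F_{z_iz_j}$. Here $F_{kl}=F_{lk}$ are distributions on $\mathbb R$, which may depend on $n$.

The loss $\ell(\hat z,z)$ is the fraction of mislabelled nodes, minimised over permutations of the labels. The Chernoff information of the raw data is

$$D=\min_{k\ne k'}D_{kk'},\qquad D_{kk'}=\sup_{0<t<1}\Big\{-\sum_l\pi_l\log\int (dF_{kl})^t(dF_{k'l})^{1-t}\Big\}.$$

Lower bounds of the following form appear in the works above under regularity conditions. None is needed.

**Theorem 1** (Lower bound). *If $nD\to\infty$ and $D\to0$, then every estimator, including one that knows $\pi$ and the $F_{kl}$, satisfies*

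$$\mathbb E\,\ell(\hat z,z)\ge\exp\{-(1+o(1))nD\}.$$

*If $nD$ is bounded, then $\mathbb E\,\ell(\hat z,z)$ is bounded away from zero for large $n$.*

We write $Pf=\int f\,dP$. For finite measures $P,Q$ with densities $p,q$, let $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$. The *score* of two distributions is

$$s=\frac{p-q}{p+q},$$

with $0/0=0$. Whenever a pair $P,Q$ is under discussion, $\|\cdot\|$ is the norm of $L^2(P+Q)$.

### 2.2 Rank-based clustering

To classify node $i$, we first set aside $i$ and the set $S$ of the first $\lceil n/\log n\rceil$ other nodes. Let $\mathcal N$ be the remaining nodes.

**Definition 2** (Bins). Sort the $M=\binom{|S|}2$ weights within $S$ and take every $\lceil M/n\rceil$th as a cut point. The *bins* are the cut points, as singletons, and the open intervals into which they divide $\mathbb R$. There are $m\le2n+1$ of them. For $U,V\subseteq\mathcal N$, let $N_{UV}$ be the measure counting how many $W_{jj'}$, $(j,j')\in U\times V$, fall in each bin. Diagonal entries are placed in the first bin.

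**Definition 3** (Dictionary). Take a bin $x_0$ and an integer $1\le q\le n$, and put $b=1+1/q$. For bins $x\ge x_0$ let

$$c(x)=\big\lfloor\log_b(1+N_{UV}[x_0,x]/n)\big\rfloor .$$

The dictionary $\mathcal D(U,V)$ contains all functions

$$x\mapsto b^{-e(c(x))}\,\mathbb 1\{x\ge x_0,\ c_0\le c(x)\le c_1\}.$$

Here $0\le c_0\le c_1\le\log_b(1+n)$ are integers, and $e(c_0),\dots,e(c_1)$ is a nondecreasing integer sequence in $[0,\log_bn]$ with

$$c_1-c_0+e(c_1)-e(c_0)\le\log_2n.$$

It also contains the functions built in the same way with the order of the bins reversed.

Given $c_0$ and $e(c_0)$, the sequence is encoded by a lattice path of at most $\log_2 n$ steps, of which there are at most $2n$. Hence $|\mathcal D(U,V)|=n^{O(1)}$.

For a matrix $X$, let $\gamma_2(X)$ be the minimum of $\max_j|a_j|\max_{j'}|a'_{j'}|$ over factorisations $X_{jj'}=\langle a_j,a'_{j'}\rangle$. Let $\gamma_2^*$ be the dual norm. Both norms are representable by semidefinite programs (Srebro and Shraibman, 2005).

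**Definition 4** (Candidates). A *history* is a sequence of at most $K^2$ subsets of $\mathcal N$, each produced by one of the two moves below. In each move, $U,V,V'$ are Boolean combinations of $\mathcal N$ and the earlier sets, and $f\in\mathcal D(U,V)$.

- *Embedding move.* Choose $\theta\in\{0,1/n,\dots,1\}$ and $\tau\in\{1/n,2/n,4/n,\dots\}$ with $\tau\le2K$. Put $Y=(f(W_{jj'})-\theta)_{U\times V}$. Let $\hat X$ minimise $\gamma_2^*(Y-X)$, to within additive error one, subject to $\gamma_2(X)\le\tau$. Choose two rows of $\hat X$, and return the nodes of $U$ whose rows are nearer to the first.
- *Voting move.* Choose an integer $0\le a\le n$ and return $\{j\in\mathcal N:\sum_{j'\in V'}f(W_{jj'})\ge a\}$.

A *candidate* is a labelling $y:\mathcal N\to\{1,\dots,K\}$ whose classes are Boolean combinations of the sets in one history.

There are $n^{O(K^2)}$ candidates. For a candidate $y$, let $G^y_{kl}$ be the normalised histogram of the weights between its classes $k$ and $l$, chosen arbitrarily if a class is empty. The *misfit* of $y$ is

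$$\Gamma(y)=\max_{U,V}H^2\Big(N_{UV},\sum_{(j,j')\in U\times V}G^y_{y_jy_{j'}}\Big),$$

where $U$ and $V$ range over intersections of a class of one candidate with a class of another.

**Algorithm 1** Rank-based clustering

**Input:** Weighted adjacency matrix $W$, number of communities $K$

For each node $i$, carry out the following run.

1. Form the bins and list the candidates.
2. Choose a candidate $\hat y$ of least misfit, and write $G=G^{\hat y}$.
3. For $k\ne k'$, let $\hat s_j$ be the score of $(G_{k\hat y_j},G_{k'\hat y_j})$. Put $\hat h^2=\sum_{j\in\mathcal N}H^2(G_{k\hat y_j},G_{k'\hat y_j})$ and $\kappa=1-(4+\hat h)^{-1/2}$. Compute
$$T_{kk'}=\sum_{j\in\mathcal N}\log\frac{1+\kappa\hat s_j(W_{ij})}{1-\kappa\hat s_j(W_{ij})}.$$
4. Give node $i$ the label $k$ with $T_{kk'}>0$ for all $k'\ne k$, or any label if there is none.
5. Rename this label by the permutation that best matches $\hat y$ to the $\hat y$ of the first run.

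**Output:** Node memberships $\hat z_1,\dots,\hat z_n$

Several ingredients are borrowed. The geometric cells of Definition 3 are those of Birgé (1987). Our analysis of the embedding move uses Grothendieck's inequality, following Guédon and Vershynin (2016). Step 2 is a Hellinger version of minimum distance selection (Yatracos, 1985), and step 3 is a robust test in the spirit of Huber (1965). Leaving one node out and then aligning the runs is due to Gao et al. (2017).

### 2.3 Optimality theorem

Say that $g:\mathbb R\to\mathbb R$ has *$r$ monotone pieces* if $\mathbb R$ can be partitioned into at most $r$ intervals, singletons allowed, on each of which $g$ is monotone. Let $B^g_{kl}$ and $C^g_{kl}$ be the mean and variance of $g$ under $F_{kl}$. Put $\bar D_{kk'}=\min(D_{kk'},1)$.

**Assumption 1** (Some simple representation has signal of the right order). There are constants $r$ and $c>0$ such that, for all large $n$ and all $k\ne k'$, some $l$ and some $g$ with $r$ monotone pieces and finite variances satisfy

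$$(B^g_{kl}-B^g_{k'l})^2>c\,\bar D_{kk'}\,(C^g_{kl}+C^g_{k'l}).$$

Let $\mathrm{QV}(g)$ be the supremum of $\sum_a\{g(x_a)-g(x_{a-1})\}^2$ over finite increasing sequences.

**Assumption 2** (The scores are not too rough). For all $k\ne k'$ and $l$, the score $s$ of $(F_{kl},F_{k'l})$ satisfies

$$\inf_g\big\{n\|s-g\|^2+\mathrm{QV}(g)\big\}=o(n\bar D_{kk'}).$$

When $nD\to\infty$, Assumption 2 holds for scores of bounded variation. It also holds for weights in $[0,1]$ whose scores are uniformly Hölder of order $1/2$.

**Theorem 2** (Adaptive optimality). *Suppose that $nD\to\infty$ and that Assumptions 1 and 2 hold. Then Algorithm 1, which runs in time $n^{O(K^2)}$, satisfies*

$$\mathbb E\,\ell(\hat z,z)\le\exp\big\{-(1-o(1))\min(nD,\ n/\log^3n)\big\}.\tag{1}$$

*If every labelling of $\mathcal N$ is used as a candidate, at the price of exponential time, then (1) holds without Assumption 1.*

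This matches Theorem 1 throughout the range $1\ll nD\le n/\log^3n$. Since $\mathbb P(\ell>0)\le n\,\mathbb E\,\ell$, all labels are recovered with probability tending to one once $\liminf nD/\log n>1$. The cap in (1) therefore takes effect only far inside the exact recovery regime.

## 3 Consequences for matrix data representation

### 3.1 Comparison with the Gaussian criterion

When $B^g$ has full rank, the leading term of the Chernoff information between the spectrally embedded communities $k$ and $k'$ is $n\mathcal C_{kk'}(g)$, where (Gallagher et al., 2019, 2024)

$$\mathcal C_{kk'}(g)=\sup_{0<t<1}\frac{t(1-t)}2\sum_l\frac{\pi_l(B^g_{kl}-B^g_{k'l})^2}{(1-t)C^g_{kl}+tC^g_{k'l}}\ \le\ \frac12\max_l\frac{(B^g_{kl}-B^g_{k'l})^2}{C^g_{kl}+C^g_{k'l}}.\tag{2}$$

Thus Assumption 1 holds whenever, for each pair of communities, some monotone transformation has $\mathcal C_{kk'}(g)\ge c\bar D_{kk'}$. Different pairs may need different transformations.

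### 3.2 Models in which adaptation is free

**Lemma 1** (Approximately piecewise monotone scores). *Let $nD\to\infty$. Suppose that for every $\eta>0$ there is an $r$ such that, for all large $n$, the score of each pair $(F_{kl},F_{k'l})$ satisfies $\|s-g\|\le\eta\|s\|$ for some $g$ with $r$ monotone pieces. Then Assumptions 1 and 2 hold.*

**Corollary 1.** *Algorithm 1 satisfies (1) in both of the following cases.*

*(a) The $F_{kl}$ depend arbitrarily on $n$, subject to $nD\to\infty$, and the likelihood ratios $dF_{kl}/dF_{k'l}$, with values in $[0,\infty]$, have a bounded number of monotone pieces.*

*(b) Each weight is zero with probability $1-\rho$ and is otherwise drawn from $F^\circ_{kl}$. Here $n\rho\to\infty$, and $F^\circ$ is any fixed array of distributions with distinct rows.*

Case (a) includes Poisson, Gaussian, gamma, beta, Pareto and Cauchy weights with arbitrary parameter sequences, together with their zero-inflated versions. It also includes every model on a fixed finite set of weights.

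**Remark 1** (Invariance). Algorithm 1 only compares weights with one another. Its output is therefore unchanged by any strictly increasing transformation, for every $n$.

**Remark 2** (Some restriction is necessary). Divide $[0,1]$ into $n^5$ pairs of equal cells and select one cell of each pair at random. Let $F_{11}=F_{22}$ be uniform on the selected cells and $F_{12}$ uniform on the others. Then $D=\infty$. Yet, averaged over the selection, the data carry no information about the labels unless two weights fall in the same pair, which has probability $O(1/n)$. So Assumption 2 cannot simply be deleted from the second part of Theorem 2. The low-degree barrier of Lei et al. (2023) for multilayer networks suggests that polynomial time also requires a condition like Assumption 1. We do not prove this.

## 4 Application: network anomaly detection

Take $K=2$. Suppose p-values between anomalous nodes, which form community 1, have density $p$, while all others are uniform. Gallagher et al. (2019) take $p$ to be $\mathrm{Beta}(\alpha,1)$. By Corollary 1(a), Algorithm 1 satisfies (1) for every sequence of nonincreasing densities with $nD\to\infty$.

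This remains true if each p-value is observed only with probability $\rho$ and is otherwise recorded as 1. For a fixed beta alternative with $\rho\to0$, the optimal exponent is

$$nD\sim\pi_1n\rho\max_{0\le t\le1}\Big\{1-\frac{\alpha^t}{1-t+t\alpha}\Big\}.$$

### 4.1 Example: an anomaly missed by the usual representations

Let $v(x)=\max(x,n^{-1/2})^{-1/2}$. For bounded $\lambda>0$, take

$$p(x)=1+\lambda n^{-1/2}\Big\{v(x)-\int_0^1v\Big\}.$$

Then $p\to1$ uniformly and $\int(p-1)^2\sim\lambda^2\log n/(2n)$. A Taylor expansion gives $nD\sim\pi_1\lambda^2(\log n)/16$.

By (2), $n\mathcal C_{12}(g)\le\lambda^2\operatorname{Cov}(v,g)^2/\{2\operatorname{Var}(g)\}$, with moments taken under the uniform distribution. This is $O(\lambda^2)$ for $g(x)=x$ and for $g(x)=-\log x$. It is also $O(\lambda^2)$ for the indicator of any set $J$, because $\operatorname{Cov}(v,\mathbb 1_J)^2\le4\min(|J|,1-|J|)$. That binarisation can lose a logarithmic factor is known in hypothesis testing (Pensia et al., 2024).

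Now take $\lambda=(\log n)^{-1/4}$. Then $n\mathcal C_{12}(g)\to0$ for p-values, log p-values and every threshold. Algorithm 1 nevertheless has expected error $\exp\{-(\pi_1/16+o(1))\sqrt{\log n}\}$.

## 5 Conclusion

For a broad class of weighted stochastic block models, not knowing the right representation costs nothing in the error exponent, even in polynomial time. The result is about what is attainable. The number of communities is fixed and known, and the search is too large to run as stated. Finding a fast version is open. So is attaining the exact exponent when $D$ is constant, where (1) gives exact recovery but not the best bound on the probability of failure.

## 6 Appendix

### 6.1 Preliminaries

The distance $H$ is a metric on finite measures and does not increase under binning. Its square is subadditive: $H^2(\sum P_j,\sum Q_j)\le\sum H^2(P_j,Q_j)$. For $|f|\le1$ and $H=H(P,Q)$,

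$$|Qf-Pf|\le2H\sqrt{Pf^2}+H^2,\qquad Qf^2\le2Pf^2+2H^2.\tag{3}$$

Both follow by writing $\sqrt q=\sqrt p+(\sqrt q-\sqrt p)$ and squaring. For distributions with score $s$,

$$Pf-Qf=\langle s,f\rangle,\qquad H^2\le\|s\|^2\le2H^2.\tag{4}$$

The function $\Lambda(t)$ maximised in the definition of $D_{kk'}$ is nonnegative and concave. Hence, for $0<a\le1/2$,

$$\max_{a\le t\le1-a}\Lambda(t)\ge(1-a)D_{kk'}.\tag{5}$$

Taking $a=1/2$ and using $\int\sqrt{pq}=1-H^2/2$, we obtain

$$\delta_{kk'}:=n\max_lH^2(F_{kl},F_{k'l})\asymp n\bar D_{kk'}.$$

Note that $\sqrt\delta$ satisfies the triangle inequality. Since $F_{kl}=F_{lk}$, we also have

$$H^2(F_{kl},F_{k'l'})\le2(\delta_{kk'}+\delta_{ll'})/n.\tag{6}$$

### 6.2 Proof of Theorem 1

*Proof.* We reduce to classifying one node, as in Zhang and Zhou (2016). Let $\pi_0=\min_k\pi_k$. An oracle who knows all labels except $z_i$ can align $\hat z$ with them and report the aligned $\hat z_i$. If every community has at least $\pi_0n/2$ nodes and $\ell<\pi_0/8$, this alignment is the permutation defining $\ell$. By Markov's inequality, the oracle's error probability, averaged over $i$, is at most

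$$(1+8/\pi_0)\,\mathbb E\,\ell+e^{-cn}.\tag{7}$$

Let $(k,k')$ attain $D$. With probability tending to one, the other labels have counts $(1+o(1))\pi_ln$. Condition on such labels. The oracle's error probability is then at least $\pi_0\int\min(dP,dQ)$, where $P=\bigotimes_{j\ne i}F_{kz_j}$ and $Q=\bigotimes_{j\ne i}F_{k'z_j}$.

Let $\Phi(t)=-\log\int dP^t\,dQ^{1-t}$ and $E=\sup\Phi=(1+o(1))nD$. Fix $a\in(0,1/2)$ and let $t$ maximise $\Phi$ on $[a,1-a]$. Under the product distribution $dR=e^{\Phi(t)}dP^t\,dQ^{1-t}$, the variable $L=\log(dP/dQ)$ has mean $-\Phi'(t)$. Its variance is $O_a(E)$, because

$$p^tq^{1-t}\log^2(p/q)\le C_a(\sqrt p-\sqrt q)^2$$

and the normalising constant of each factor of $R$ tends to one. Moreover,

$$\int\min(dP,dQ)=e^{-\Phi(t)}\,\mathbb E_R\exp\big[-\max\{tL,-(1-t)L\}\big].$$

Since $\Phi$ is concave and nonnegative, one of three cases holds:

- $\Phi'(t)=0$;
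- $t=a$ and $0\le-\Phi'(t)\le E/(1-a)$;
- $t=1-a$ and $0\le\Phi'(t)\le E/(1-a)$.

In each case, Chebyshev's inequality shows that the maximum is at most $2aE+O_a(\sqrt E)$ with $R$-probability at least $1/2$. Therefore

$$\int\min(dP,dQ)\ge\tfrac12\exp\{-(1+2a)E-O_a(\sqrt E)\}.$$

As $E=o(n)$ and $a$ is arbitrary, comparison with (7) proves both claims. ∎

### 6.3 Proofs of Lemma 1 and Corollary 1

*Proof of Lemma 1.* Clipping $g$ to $[-1,1]$ preserves its monotone pieces and does not increase $\|s-g\|$. After clipping, $\mathrm{QV}(g)\le8r$. The infimum in Assumption 2 is thus at most $2\eta^2\delta_{kk'}+8r$, and it is $o(\delta_{kk'})$ because $\eta$ is arbitrary.

For Assumption 1, take $\eta=1/2$ and the $l$ attaining $\delta_{kk'}$. By (4), the difference of the means is at least $\|s\|^2/2$. The variances sum to at most $\|g\|^2\le9\|s\|^2/4$. Finally, $\|s\|^2\ge\delta_{kk'}/n$. ∎

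*Proof of Corollary 1.* In case (a), the score is an increasing function of the likelihood ratio, so we take $g=s$.

In case (b), distinct rows give $\delta_{kk'}\ge cn\rho\to\infty$. Away from zero, the score is a fixed function and $P+Q$ is $\rho$ times a fixed finite measure. Approximate the score there by a step function, and match it exactly at zero. ∎

### 6.4 Proof of Theorem 2

It suffices to show that every subsequence has a further subsequence along which (1) holds. We may therefore assume that each $\bar D_{kk'}$ converges, and that each ratio of two of the $\delta_{kk'}$, $k\ne k'$, converges in $[0,\infty]$. All these $\delta_{kk'}$ tend to infinity.

Constants and $o(\cdot)$ terms may depend on the sequence of models. They are uniform over the runs and over the outcomes in the good event below.

Fix the run for node $i$. Write $\mathcal N_k=\{j\in\mathcal N:z_j=k\}$, let $\bar F_{kl}$ be the binned version of $F_{kl}$, and put $\mu_{UV}=\sum_{U\times V}\bar F_{z_jz_{j'}}$. Functions of the bins have the same integrals under $F_{kl}$ and $\bar F_{kl}$.

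**Lemma 2** (Good event). *With probability at least $1-\exp(-cn/\log^2n)$, the following hold.*

*(i) $|\mathcal N_k|=(\pi_k+o(1))n$ for all $k$.*

*(ii) Every open bin has mass $O(1/n)$ under every $F_{kl}$.*

*(iii) $H^2(N_{UV},\mu_{UV})=O(n)$ simultaneously for all $U,V\subseteq\mathcal N$.*

*This event does not involve the weights incident to $i$.*

*Proof.* Hoeffding's inequality, with deviation $n/\log n$, gives (i). It also shows that $S$ contains at least $\pi_k|S|/2$ nodes of each community. Each $F_{kl}$ then contributes at least $cM$ of the weights within $S$.

Represent these weights as quantile transforms of uniform variables, and divide $(0,1)$ into equal intervals of length about $C/n$. For $C$ large, each interval receives more than $\lceil M/n\rceil$ points, except with probability $n\exp(-cM/n)$. An open bin contains fewer weights than this, so its preimage contains none of these intervals. Since $M/n\asymp n/\log^2n$, this gives (ii).

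For (iii), condition on the labels and the bins. Let $N$ count the pairs in $U\times V$ with $j<j'$, and let $\mu=\mathbb EN$. By independence,

$$\mathbb E\exp\Big(\sum_x\theta_xN_x\Big)\le\exp\sum_x\mu_x(e^{\theta_x}-1).$$

Bins with $\mu_x=0$ may be ignored. Let $A_x$ be $\sqrt{N_x}-\sqrt{\mu_x}$ rounded towards zero. For a possible value $\mathbf a$ of $A$, put $w_x=(\sqrt{\mu_x}+a_x)^2$ and $\theta_x=\frac12\log(w_x/\mu_x)$, taking a limit if $w_x=0$. On $\{A=\mathbf a\}$ we have $\theta_xN_x\ge\theta_xw_x$ for all $x$. Markov's inequality and $\log u\ge1-1/u$ give

$$\mathbb P(A=\mathbf a)\le\exp\sum_x\{\sqrt{\mu_xw_x}-\mu_x-\theta_xw_x\}\le e^{-|\mathbf a|^2}.$$

Since $\sum_{u\in\mathbb Z}e^{-u^2/2}<3$, it follows that $\mathbb P(|A|^2\ge20n)\le3^me^{-10n}$. Also $H^2(N,\mu)\le2|A|^2+2m$.

Treat the pairs with $j>j'$ in the same way, and take a union bound over the at most $4^n$ choices of $(U,V)$. The diagonal contributes at most $2n$. Subadditivity completes the proof. ∎

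We work on this event from now on. Call a function with values in $[0,1]$ a *ramp* if it is monotone on an interval and zero elsewhere.

**Lemma 3** (Effect of binning). *Let $k\ne k'$, $P=F_{kl}$ and $Q=F_{k'l}$.*

*(a) Under Assumption 2, for every $l$ the score $\bar s$ of the binned pair satisfies $n\|s-\bar s\|^2=o(\delta_{kk'})$. Consequently $n\max_lH^2(\bar F_{kl},\bar F_{k'l})\asymp\delta_{kk'}$.*

*(b) Under Assumption 1, for some $l$ there is a ramp $g$ on the bins with $n|Pg-Qg|\ge c\delta_{kk'}$ and $n\|g\|^2=O(\delta_{kk'})$.*

*Proof.* (a) The function $\bar s$ is the orthogonal projection of $s$ onto the functions constant on bins. By Lemma 2(ii), replacing any $g$ by one of its values in each bin changes it by $O(\mathrm{QV}(g)/n)$ in squared norm. This gives the first claim. The second follows from (4) and $\|\bar s\|^2=\|s\|^2-\|s-\bar s\|^2$.

(b) Take $l$ and $g_0$ from Assumption 1. After a shift and a change of sign, $Pg_0=-Qg_0=\beta/2>0$. The assumption gives $\beta^2/\|g_0\|^2\ge c\bar D_{kk'}$. Let $g_1$ be $\lambda g_0$ clipped to $[-1,1]$, where $\lambda=2\beta/(5\|g_0\|^2)$. Since $|\lambda g_0-g_1|\le\lambda^2g_0^2/4$,

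$$Pg_1-Qg_1-\|g_1\|^2\ge\lambda\beta-\tfrac54\lambda^2\|g_0\|^2=\frac{\beta^2}{5\|g_0\|^2}.$$

The left side is additive over functions with disjoint supports, and $g_1$ is a signed sum of at most $2r$ ramps with disjoint supports. One of them, $g_2$, therefore satisfies

$$|Pg_2-Qg_2|\ge\|g_2\|^2+c\delta_{kk'}/n.$$

By (4), this also implies $\|g_2\|^2\le\|s\|^2\le2\delta_{kk'}/n$.

Let $g$ be the infimum of $g_2$ on each bin. It is a ramp, its norm is no larger, and by Lemma 2(ii) its means differ from those of $g_2$ by $O(1/n)$. ∎

**Lemma 4** (Approximating a ramp). *Let $\nu=N_{UV}/n^2$, let $g$ be a ramp on the bins, and let $q\le n$. There is a function $\tilde g$, a sum of $O(q)$ members of $\mathcal D(U,V)$ with disjoint supports, such that*

$$\nu(g-\tilde g)^2\le C(\nu g^2/q+1/n)$$

*for an absolute constant $C$.*

*Proof.* Reversing the order if necessary, $g$ vanishes before some bin $x_0$ and is nonincreasing from $x_0$ onwards. Call the nonempty level sets of $c(x)$ *cells*. Let $x_c$ be the first bin of cell $c$, and put $g_c=g(x_c)$. Let $g_c^+$ be the corresponding value for the next cell, or zero if there is none.

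Replace $g$ by $g_c$ on cell $c$. There is no error at $x_c$, and the rest of the cell has $\nu$-mass at most

$$(b^{c+1}-b^c)/n\le(1/n+\nu[x_0,x_c])/q.$$

The squared error is therefore at most

$$\frac1q\sum_c\big(1/n+\nu[x_0,x_c]\big)\{g_c^2-(g_c^+)^2\}\le\frac{1/n+\nu g^2}{q},$$

by summation by parts.

Next round each $g_c\ge1/n$ up to the nearest power $b^{-e(c)}$, and set smaller values to zero. This changes $g_c$ by at most $g_c/q+1/n$, which gives the stated bound.

The sequence $e(c)$ is nondecreasing and $c+e(c)=O(q\log n)$. Grouping the cells by the value of $\lfloor(c+e(c))/\log_2n\rfloor$ splits $\tilde g$ into $O(q)$ members of the dictionary. ∎

The final splitting is what keeps the dictionary polynomial, with an absolute exponent, whatever accuracy the model requires.

**Lemma 5** (A good candidate exists). *Under Assumption 1, some candidate $y^*$ satisfies $\sum_{j\in\mathcal N}\delta_{y^*_jz_j}=O(n)$.*

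*Proof.* Call $A\subseteq\mathcal N$ a *weak separator* for $(k,k')$ if

$$|\mathcal N_k\setminus A|+|\mathcal N_{k'}\cap A|=o(n),$$

and a *strong separator* if this number is $O(n/\delta_{kk'})$. The complement of $A$ then separates $(k',k)$. We build a history containing, up to complements, one separator of each kind for each unordered pair.

Group the pairs by the order of magnitude of $\delta_{kk'}$, and treat the groups in decreasing order. Let $\Delta\to\infty$ be the order of the current group. Call a pair *far* if $\delta_{kk'}/\Delta\to\infty$. By induction, every far pair already has a strong separator $A_{kk'}$.

Let $V_k$ be the intersection of the $A_{kk'}$ over all $k'$ far from $k$, or $\mathcal N$ if there are none. It contains all but $o(n)$ nodes of $\mathcal N_k$, and

$$\sum_{j\in V_k:\ z_j\text{ far from }k}\delta_{z_jk}=O(n).\tag{8}$$

*Step 1: finding a transformation.* Let $(k,k')$ belong to the current group, and take $l,P,Q,g$ from Lemma 3(b). Put $U=V_k\cup V_{k'}$ and $V=V_l$. Let $U^\circ$ and $V^\circ$ consist of their nodes whose communities are not far from $k$ and $l$ respectively.

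By the triangle inequality, a community is far from $k$ exactly when it is far from $k'$, and its two values of $\delta$ are then comparable. So (8) also holds with $U$ in place of $V_k$.

Put $\epsilon_{jj'}=(\delta_{z_jk}+\delta_{z_{j'}l})/n$. By (6), $H^2(F_{z_jz_{j'}},P)\le2\epsilon_{jj'}$. On $U^\circ\times V^\circ$ we have $\epsilon_{jj'}=O(\Delta/n)$. On the rest of $U\times V$ we have $\epsilon_{jj'}\ge\Delta/n$, and the larger of its two terms comes from a far node. By (8), the sum of $\epsilon_{jj'}$ over this remainder is $O(n)$. Hence (3) gives

$$\mu_{UV}f^2=O(n\Delta)\quad\text{whenever } |f|\le1\text{ and }Pf^2=O(\Delta/n).\tag{9}$$

Let $\nu=N_{UV}/n^2$. By (9), (3) and Lemma 2(iii), $\nu g^2=O(\Delta/n)$. In the other direction, $\mu_{UV}\ge cn^2(\bar F_{kl}+\bar F_{k'l})$. So the function $\tilde g$ of Lemma 4 satisfies

$$\|g-\tilde g\|^2\le C\{\nu(g-\tilde g)^2+1/n\}\le C'(\Delta/q+1)/n,$$

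with $C'$ independent of $q$. By (4), a large enough constant $q$ ensures $|P\tilde g-Q\tilde g|\ge\frac12|Pg-Qg|$. One of the $O(q)$ summands of $\tilde g$ is then a function $f\in\mathcal D(U,V)$ with

$$|Pf-Qf|\ge c\Delta/n,\qquad Pf^2+Qf^2=O(\Delta/n).\tag{10}$$

*Step 2: a weak separator.* Apply the embedding move with this $f$ and with $|\theta-Pf|\le1/n$. Let $X_{jj'}=F_{z_jz_{j'}}f-\theta$ on $U^\circ\times V^\circ$, and let $X_{jj'}=0$ elsewhere.

By (3), the entries of $X$ are $O(\Delta/n)$. Since $X$ has at most $K$ distinct nonzero rows, $\gamma_2(X)\le\sqrt K\max|X_{jj'}|$. We may therefore choose $\tau=O(\Delta/n)$ with $\gamma_2(X)\le\tau$.

The sum of $Y-X$ over any rectangle $U'\times V'\subseteq U\times V$ has two parts.

- The first is $(N_{U'V'}-\mu_{U'V'})f$. It is $O(n\sqrt\Delta)$ by (3), (9) and Lemma 2(iii).
- The second is the sum of $F_{z_jz_{j'}}f-\theta$ over pairs outside $U^\circ\times V^\circ$. Each term is $O(\epsilon_{jj'})$ by (3), so this part is $O(n)$.

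Grothendieck's inequality implies that, for any real matrix $Z$,

$$\gamma_2^*(Z)\le8\max_{U',V'}\Big|\sum_{U'\times V'}Z_{jj'}\Big|.$$

Thus $\gamma_2^*(Y-X)=O(n\sqrt\Delta)$. As $X$ is feasible, $\gamma_2^*(\hat X-X)=O(n\sqrt\Delta)$ too. By duality,

$$\|\hat X-X\|_F^2\le\gamma_2(\hat X-X)\,\gamma_2^*(\hat X-X)=O(\Delta^{3/2}).$$

By (10), the rows of $X$ for communities $k$ and $k'$ are at a distance $d\ge c\Delta/\sqrt n$. All but $O(n/\sqrt\Delta)$ rows of $\hat X$ are therefore within $d/5$ of their rows in $X$. Choosing one such row from each of the two communities, the move returns a weak separator.

*Step 3: a strong separator.* Carry out Step 2 for every pair in the current group. Now return to $(k,k')$, with its $l$ and $f$. Let $V'$ be the intersection of $V_l$ with the weak separators for all $(l,l')$ in the current group. It contains all but $o(n)$ nodes of $\mathcal N_l$, and

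$$\sum_{j'\in V'}\delta_{z_{j'}l}=o(n\Delta).$$

Indeed, far communities contribute $O(n)$, those at the current scale contribute $o(n)\cdot O(\Delta)$, and the others contribute $n\cdot o(\Delta)$.

By (3) and the Cauchy–Schwarz inequality,

$$\sum_{j'\in V'}F_{kz_{j'}}f=|V'|\,Pf+o(\Delta),\qquad\sum_{j'\in V'}F_{kz_{j'}}f^2=O(\Delta).$$

The same holds for $k'$ with $Q$ in place of $P$. By (10), the two mean votes differ by at least $c\Delta$. Apply the voting move with a threshold within one of their midpoint.

Let $J$ be the set of nodes of $\mathcal N_k$ that fall on the wrong side. Applying Lemma 2(iii) and (3) to $J\times V'$ gives

$$c|J|\Delta\le|(N_{JV'}-\mu_{JV'})f|\le C\big(\sqrt{n|J|\Delta}+n\big).$$

Hence $|J|=O(n/\Delta)$, and likewise for $\mathcal N_{k'}$. This gives a strong separator and completes the induction, after $K(K-1)$ moves in all.

*Step 4: the labelling.* Take strong separators with $A_{k'k}=\mathcal N\setminus A_{kk'}$. Following the tournament rule of Birgé (2006), let $y_j^*$ minimise

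$$R_j(k)=\max\{\delta_{kk'}:k'\ne k,\ j\notin A_{kk'}\},$$

where the empty maximum is zero. The classes of $y^*$ are Boolean combinations of the separators, so $y^*$ is a candidate.

If $y_j^*=k'\ne k=z_j$, then $j$ lies outside one of $A_{kk'}$ and $A_{k'k}$. Hence $\delta_{kk'}\le\max\{R_j(k),R_j(k')\}=R_j(k)$. It follows that

$$\sum_j\delta_{y_j^*z_j}\le\sum_{k\ne k'}\delta_{kk'}\,|\mathcal N_k\setminus A_{kk'}|=O(n).\qquad∎$$

When every labelling is a candidate, the conclusion of Lemma 5 holds with $y^*=z$. Assumption 1 is not used again.

**Lemma 6** (Selection). *After a permutation of its labels, $\hat y$ differs from $z$ on $o(n)$ nodes and*

$$\sum_{j\in\mathcal N}H^2(G_{k\hat y_j},\bar F_{kz_j})=O(1)\quad\text{for every }k.\tag{11}$$

*Proof.* Let $L(y)=\sum_{j,j'\in\mathcal N}H^2(G^y_{y_jy_{j'}},\bar F_{z_jz_{j'}})$. By (6) and Lemma 5,

$$\sum_{j,j'}H^2(\bar F_{y^*_jy^*_{j'}},\bar F_{z_jz_{j'}})=O(n).$$

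If $U,V$ are classes $k,l$ of $y^*$, then subadditivity and Lemma 2(iii) give

$$|U||V|\,H^2(G^{y^*}_{kl},\bar F_{kl})=H^2(N_{UV},|U||V|\bar F_{kl})=O(n).$$

Thus $L(y^*)=O(n)$. The same two facts now give $\Gamma(y^*)=O(n)$, and so $\Gamma(\hat y)=O(n)$.

The common refinement of $\hat y$ and $y^*$ divides $\mathcal N\times\mathcal N$ into at most $K^4$ rectangles. On each, both fitted distributions are constant, and the sum of each over the rectangle is within $O(\sqrt n)$ of $N_{UV}$ in the metric $H$. The triangle inequality then gives $L(\hat y)=O(n)$.

Let $\sigma(k)$ be the most frequent value of $\hat y$ on $\mathcal N_k$. It is taken by at least $cn$ of those nodes, so $H^2(G_{\sigma(k)\sigma(l)},\bar F_{kl})=O(1/n)$. By Lemma 3(a), $\sigma$ must be injective. Rename the labels so that it is the identity.

Restricting the sum $L(\hat y)$ to the rows $j\in\mathcal N_k$ with $\hat y_j=k$ gives (11). It follows that

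$$\sum_k\sum_jH^2(\bar F_{k\hat y_j},\bar F_{kz_j})=O(1).$$

By Lemma 3(a), each mislabelled node contributes at least $c\min_{k\ne k'}\delta_{kk'}/n$ to this sum. There are therefore $o(n)$ such nodes. ∎

For distributions $P,Q$, write $\omega_t(P,Q)=1-\int p^tq^{1-t}$.

**Lemma 7** (The final test). *Fix $a\in(0,1/2)$. Condition on all labels and all weights not incident to $i$, with $z_i=k$. For $k'\ne k$, uniformly in $t\in[a,1-a]$,*

$$\mathbb P(T_{kk'}\le0)\le\exp\Big\{-n\sum_l\pi_l\,\omega_t(F_{kl},F_{k'l})+o(\delta_{kk'})\Big\}.$$

*Proof.* We first show that $\omega_t$ is stable. For each $\eta>0$ there is a constant $C_\eta$ such that

$$|\omega_t(P,Q)-\omega_t(P',Q')|\le\eta H^2(P,Q)+C_\eta\{H^2(P,P')+H^2(Q,Q')\}.\tag{12}$$

With $u=\sqrt p$ and $v=\sqrt q$, the quantity $\omega_t$ is the integral of

$$tu^2+(1-t)v^2-u^{2t}v^{2-2t}=(u-v)^2\psi_t(u,v).$$

Here $\psi_t$ is bounded and homogeneous of degree zero. It is uniformly continuous on the unit quarter circle, uniformly in $t\in[a,1-a]$.

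Let $d$ be the distance from $(u,v)$ to $(u',v')$, and take $\zeta>0$ small enough. If $d\le\zeta|u-v|$, the two integrands differ by at most $\eta(u-v)^2$. Otherwise both are $O_\zeta(d^2)$. Integrating proves (12).

Now write $\delta=\delta_{kk'}$, $P_j=\bar F_{kz_j}$, $Q_j=\bar F_{k'z_j}$, $\hat P_j=G_{k\hat y_j}$ and $\hat Q_j=G_{k'\hat y_j}$. By (11) and Lemma 3(a), $\hat h^2\asymp\delta$. Hence $1-\kappa\asymp\delta^{-1/4}$. Put

$$\phi(x)=\Big(\frac{1-\kappa x}{1+\kappa x}\Big)^{1-t}-1,\qquad\text{so that}\quad|\phi(x)|\le\frac{2|x|}{1-\kappa}.$$

The weights $W_{ij}$ are conditionally independent, so Markov's inequality gives

$$\mathbb P(T_{kk'}\le0)\le\mathbb E\,e^{-(1-t)T_{kk'}}\le\exp\sum_jP_j\phi(\hat s_j).$$

By (4), $\sum_j\hat P_j\hat s_j^2\le2\hat h^2$. Then (3), (11) and the Cauchy–Schwarz inequality give

$$\sum_j|P_j\phi(\hat s_j)-\hat P_j\phi(\hat s_j)|=O\Big(\frac{\hat h+1}{1-\kappa}\Big)=o(\delta).$$

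Define $\Psi_\kappa(x)=\frac12(1+x)\phi(x)+(1-t)\kappa x$. Since $(\hat P_j+\hat Q_j)\hat s_j=0$,

$$\hat P_j\phi(\hat s_j)=(\hat P_j+\hat Q_j)\Psi_\kappa(\hat s_j).$$

At $\kappa=1$ the right side equals $-\omega_t(\hat P_j,\hat Q_j)$.

The function $\Psi_\kappa(x)/x^2$ extends continuously to $(x,\kappa,t)\in[-1,1]\times[\frac12,1]\times[a,1-a]$. At $x=0$ this holds because $\Psi_\kappa$ is smooth and vanishes to second order. At $x=-1$ it holds because $(1+x)/(1+\kappa x)^{1-t}\le(1+x)^t$ for $x<0$. Since $\kappa\to1$, uniform continuity and (4) give

$$\sum_j\hat P_j\phi(\hat s_j)=-\sum_j\omega_t(\hat P_j,\hat Q_j)+o(\delta).$$

By (11) and (12), $\sum_j\omega_t(\hat P_j,\hat Q_j)=\sum_j\omega_t(P_j,Q_j)+o(\delta)$.

It remains to undo the binning. For $P=F_{kl}$ and $Q=F_{k'l}$, let $P',Q'$ have densities $(1\pm\bar s)/2$ with respect to $P+Q$. Then $\omega_t(P',Q')=\omega_t(\bar F_{kl},\bar F_{k'l})$. Considering $|s|\le1/2$ and $|s|>1/2$ separately gives

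$$\big(\sqrt{1\pm s}-\sqrt{1\pm\bar s}\big)^2\le2(s-\bar s)^2+2|s||s-\bar s|.$$

By Lemma 3(a), $H^2(P,P')+H^2(Q,Q')=o(\delta/n)$. A last application of (12), together with Lemma 2(i), proves the lemma. ∎

*Completion of the proof of Theorem 2.* Suppose first that $D_{kk'}\to0$. Then $\omega_t=O(H^2)\to0$, so $\omega_t\sim-\log(1-\omega_t)$. By (5) and Lemma 7,

$$\mathbb P(T_{kk'}\le0)\le\exp\{-(1-a-o(1))nD_{kk'}\}.$$

If instead $D_{kk'}$ is bounded away from zero, taking $t=1/2$ gives the bound $e^{-cn}$.

The good events of all $n$ runs hold together with probability at least $1-n\exp(-cn/\log^2n)$. When they do, Lemma 6 shows that step 5 expresses every run in the labels of the first. Up to that one permutation, node $i$ is then labelled correctly unless $T_{z_ik'}\le0$ for some $k'$. Therefore

$$\mathbb E\,\ell(\hat z,z)\le Ke^{-(1-a-o(1))nD}+Ke^{-cn}+ne^{-cn/\log^2n}.$$

Since $a>0$ is arbitrary, (1) follows. Each of the $n$ runs lists and compares $n^{O(K^2)}$ candidates, which gives the stated running time. ∎
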